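# Performance Guarantees for N-Way Block OMP: Sharp Coherence Bounds and a Measurement Threshold for Gaussian Cores

Claude

*Autonomous unpublished manuscript*

The N-BOMP algorithm of Caiafa and Cichocki seeks a block-sparse Tucker core, with $S$ active indices in each of $N$ modes, from Kronecker measurements. Its known guarantee confines $S$ to order $1/(N\mu)$, where $\mu$ is the coherence. We improve this guarantee in the noiseless setting. The condition $(2S-1)\mu<1$ suffices for every core and every $N$, and it cannot be relaxed. We then consider cores with independent standard gaussian entries, for fixed $N\ge2$ and with probability tending to one as $S\to\infty$. Here $(S-1)\mu\le1-\epsilon$ suffices for any fixed $\epsilon>0$. Restricted isometry constants of order $(N+2)S$ and of inverse polylogarithmic size give recovery in fewer than $(N+1)S$ iterations. Our main result concerns dictionaries of $M\ge2S$ independent, uniformly random unit atoms. The number of measurements per mode at which N-BOMP recovers the core without selecting a wrong index has order $S+I^*$, where

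$$I^*=\frac{S\ln M}{(N-1)\ln S},$$

and it equals $(1+o(1))I^*$ when $M$ is superpolynomial in $S$. For polynomial $M$, therefore, $O(S)$ measurements per mode are enough, with no logarithmic factor.

## 1 Introduction

Greedy pursuit is one of the simplest ways to compute a sparse representation, and for vectors its behavior is well understood. Orthogonal matching pursuit (OMP) recovers every $S$-sparse vector if the coherence of the dictionary satisfies $(2S-1)\mu<1$ (Tropp, 2004). With $M$ random atoms, it recovers a fixed vector from $O(S\ln M)$ measurements (Tropp & Gilbert, 2007), and asymptotically $2S\ln M$ suffice (Fletcher & Rangan, 2012). Under a restricted isometry condition, it recovers every $S$-sparse vector in $O(S)$ iterations (Zhang, 2011). Random coefficients are known to help when several channels share a support (Gribonval, Rauhut, Schnass, & Vandergheynst, 2008).

Multidimensional signals are often sensed one mode at a time, which leads to Kronecker dictionaries (Jokar & Mehrmann, 2009; Duarte & Baraniuk, 2012). For cores supported on a Cartesian product of index sets, Caiafa and Cichocki (2013) introduced $N$-way block OMP (N-BOMP). Their theorem 1 asserts recovery in at most $NS$ iterations if

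$$(S\mu)^N<2-(1+(S-1)\mu)^N. \tag{1.1}$$

This forces $(S-1)\mu<1/N$. Moreover, an $I\times M$ dictionary with $M\ge2I$ has $\mu\ge(2I)^{-1/2}$ by the Welch bound, so any condition of the form $S\mu=O(1)$ requires order $S^2$ measurements per mode. Their experiments with gaussian cores show success well outside condition 1.1.

Later guarantees for related models concern other algorithms. They include mode-by-mode recovery (Friedland, Li, & Schonfeld, 2014; He & Joseph, 2026) and hierarchical thresholding (Roth, Kliesch, Flinth, Wunder, & Eisert, 2020). Lu, Wang, Gao, Chen, and Poor (2024) give coherence conditions for a pursuit that selects cells of a fixed partition. For generic noiseless data, subspace methods need only $S+1$ measurements per mode (see Davies & Eldar, 2012), so the thresholds below describe N-BOMP and are not limits on all decoders. We know of no earlier guarantee for N-BOMP with $o(S^2)$ measurements per mode and redundant dictionaries.

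Table 1 lists our guarantees. The first follows quickly from Tropp's criterion. The others must handle the dependence of the selected indices on the random core, and the last is the main result.

**Table 1: Sufficient Conditions for Noiseless Recovery by N-BOMP.**

| Theorem | Core | Dictionaries | Condition |
|---|---|---|---|
| 1 | Arbitrary | Fixed | $(2S-1)\mu<1$ |
| 2 | Gaussian | Fixed | $(S-1)\mu\le1-\epsilon$ |
| 3 | Gaussian | Fixed | $\delta_{(N+2)S}\le c/(\ln S\sqrt{\ln M})$ |
| 4 | Gaussian | Uniformly random | $I\ge(1+\epsilon)I^*+CS$ |

Note: The last three rows hold for fixed $N\ge2$ with probability tending to one as $S\to\infty$. The constants depend on $N$ and $\epsilon$.

Section 2 fixes the notation, and section 3 develops estimates for residuals. Sections 4, 5, and 6 treat coherence, restricted isometry, and random dictionaries. Section 7 concludes, and the appendix collects the standard probabilistic estimates that we use.

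## 2 Notation and Preliminaries

Arrays are written as underlined bold capitals, matrices as bold capitals, and vectors as bold lowercase letters. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf I$ is the identity.

**2.1 Kronecker Dictionaries and Block-Sparse Cores.** The mode dictionaries $\mathbf D_n\in\mathbb R^{I_n\times M_n}$, $n=1,\dots,N$, have unit-norm columns $\mathbf d_{n,l}$ and coherences $\mu_n=\max_{l\ne l'}|\langle\mathbf d_{n,l},\mathbf d_{n,l'}\rangle|$. We put $\mu=\max_n\mu_n$. A multi-index $j=(j_1,\dots,j_N)$ labels the atom $\mathbf d_j=\mathbf d_{N,j_N}\otimes\cdots\otimes\mathbf d_{1,j_1}$. A *block* is a Cartesian product of index sets.

The unknown support is a block $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_N$ with $|\mathcal S_n|=S_n$. The core $\underline{\mathbf X}$ is an array indexed by $\mathcal S$, extended by zeros when necessary, and $\mathbf x$ is its vectorization. We write

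$$\mathbf A_n=\mathbf D_n(:,\mathcal S_n),\quad \mathbf A=\mathbf A_N\otimes\cdots\otimes\mathbf A_1,\quad \mathbf G_n=\mathbf A_n^T\mathbf A_n,\quad \mathbf G=\mathbf A^T\mathbf A.$$

The data are $\mathbf y=\mathbf A\mathbf x$. Except in theorem 1, all modes have the same sizes $I$, $M$, and $S$, and $N\ge2$.

The core is *gaussian* if its $S^N$ entries are independent standard normal variables. An event holds *with high probability* (w.h.p.) if its probability tends to one as $S\to\infty$, for fixed $N$ and $\epsilon$, uniformly over all other data satisfying the hypotheses. We abbreviate

$$\Lambda=2(N-1)\ln S.$$

**2.2 The N-BOMP Algorithm.** We use zero tolerance and no cap on the size of the selected block.

> **Algorithm 1: N-BOMP (Caiafa & Cichocki, 2013).** Start with $\mathcal J^0_n=\emptyset$ for all $n$. For $k=0,1,\dots$:
> 1. Let $\mathbf P_k$ be the orthogonal projector onto the span of the atoms in $\mathcal J^k=\mathcal J_1^k\times\cdots\times\mathcal J_N^k$, and let $\mathbf r_k=(\mathbf I-\mathbf P_k)\mathbf y$.
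> 2. If $\mathbf r_k=\mathbf 0$, return the least-squares coefficients on $\mathcal J^k$.
> 3. Choose $j^k$ maximizing $|\langle\mathbf d_j,\mathbf r_k\rangle|$, and call the maximum $\rho_k$.
> 4. Set $\mathcal J_n^{k+1}=\mathcal J_n^k\cup\{j_n^k\}$ for all $n$.

Kronecker-OMP is ordinary OMP on the same atoms: it adds only $\mathbf d_{j^k}$ at each iteration.

Since $\|\mathbf r_k\|^2=\langle\mathbf r_k,\mathbf y\rangle$, a nonzero residual has $\rho_k>0$, and hence $j^k\notin\mathcal J^k$. Any sequence of multi-indices with $j^k\notin\mathcal J^k$ for all $k$, the blocks being generated by step 4, is called *admissible*.

**Definition 1** *(error-free run). A selection $j^k\notin\mathcal S$ is an error. A run is error-free if it makes no error and returns $\underline{\mathbf X}$.*

If the $\mathbf A_n$ have full column rank, a run without errors necessarily returns $\underline{\mathbf X}$. It takes at most $\sum_nS_n-N+1$ iterations, because the first adds $N$ indices and each later one adds at least one.

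## 3 Residuals and Their Correlations

View a residual $\mathbf r$ as an $N$-way array. Its *contraction* $\mathbf s_{n,j}\in\mathbb R^I$ is obtained by multiplying it by $\mathbf d_{m,j_m}^T$ in every mode $m\ne n$. This vector does not depend on $j_n$, and

$$\langle\mathbf d_j,\mathbf r\rangle=\langle\mathbf d_{n,j_n},\mathbf s_{n,j}\rangle. \tag{3.1}$$

Write $X[\mathbf u_1,\dots,\mathbf u_N]$ for the multilinear form of the core, with a dot marking a free mode, and $\|\underline{\mathbf X}\|_\sigma$ for its maximum over unit vectors.

Suppose the $\mathbf A_n$ have full column rank and the selected block $\mathcal J$ lies in $\mathcal S$. Its projector is $\mathbf Q_N\otimes\cdots\otimes\mathbf Q_1$, where $\mathbf Q_n$ projects onto the span of the selected mode-$n$ atoms. With $\mathbf a_n=\mathbf A_n^T\mathbf d_{n,j_n}$ and $\mathbf b_n=\mathbf A_n^T\mathbf Q_n\mathbf d_{n,j_n}$, we have

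$$\langle\mathbf d_j,\mathbf r\rangle=X[\mathbf a_1,\dots,\mathbf a_N]-X[\mathbf b_1,\dots,\mathbf b_N], \tag{3.2}$$

$$\mathbf s_{1,j}=\mathbf A_1X[\cdot,\mathbf a_2,\dots,\mathbf a_N]-\mathbf Q_1\mathbf A_1X[\cdot,\mathbf b_2,\dots,\mathbf b_N]. \tag{3.3}$$

The correlations of $\mathbf d_{n,j_n}$ with the selected mode-$n$ atoms form the subvector $\mathbf a_n(\mathcal J_n)$. Therefore

$$\|\mathbf b_n\|\le\frac{\sigma_{\max}(\mathbf A_n)}{\sigma_{\min}(\mathbf A_n)}\,\|\mathbf a_n(\mathcal J_n)\|. \tag{3.4}$$

**Lemma 1** *(size of the residual). Let $\mathbf r$ be the residual of $\mathbf y$ after projection onto the atoms in a set $\mathcal T$, and put $\mathcal U=\mathcal S\setminus\mathcal T$. Suppose the Gram matrix of the atoms in $\mathcal S\cup\mathcal T$ has least eigenvalue at least $\gamma>0$. Then $\|\mathbf r\|^2\ge\gamma\|\mathbf x_{\mathcal U}\|^2$. If also $\mathcal T\subseteq\mathcal S$, then some $j\in\mathcal S$ satisfies*

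$$\|\mathbf s_{1,j}\|^2\ge\gamma^2\|\mathbf x_{\mathcal U}\|^2/S^{N-1}.$$

**Proof.** The residual is a combination of the atoms in $\mathcal S\cup\mathcal T$ whose coefficients on $\mathcal U$ are $\mathbf x_{\mathcal U}$. This gives the first bound. If $\mathcal T\subseteq\mathcal S$, write $\mathbf r=\mathbf A\mathbf z$. Summing over the $S^{N-1}$ choices of $j_n\in\mathcal S_n$, $n\ge2$, gives

$$\sum\|\mathbf s_{1,j}\|^2=\mathbf z^T(\mathbf G_N^2\otimes\cdots\otimes\mathbf G_2^2\otimes\mathbf G_1)\mathbf z\ge\|\mathbf r\|^2\prod_{n\ge2}\lambda_{\min}(\mathbf G_n).$$

The product is at least $\lambda_{\min}(\mathbf G)\ge\gamma$, since $\lambda_{\min}(\mathbf G_1)\le1$. ∎

The next lemma is the source of the gain from block sparsity. One missing index leaves a whole slice of $S^{N-1}$ gaussian entries unexplained. The maximum over these entries is large with enough probability to permit a union bound over all intermediate blocks.

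**Lemma 2** *(a large correct correlation always remains). Fix $\tau\in(0,1)$ and dictionaries with $\lambda_{\min}(\mathbf G)\ge\gamma>0$. For a gaussian core, w.h.p. the residual $\mathbf r$ of every block $\mathcal J\subsetneq\mathcal S$, including the empty block, satisfies*

$$\max_{i\in\mathcal S}\langle\mathbf d_i,\mathbf r\rangle^2\ge(1-\tau)\gamma^2\Lambda.$$

**Proof.** Fix $\mathcal J$, with projector $\mathbf P$, and let $\mathcal U=\mathcal S\setminus\mathcal J$. The correlations indexed by $\mathcal U$ form the vector $\mathbf H\mathbf x_{\mathcal U}$, where $\mathbf H=\mathbf A_{\mathcal U}^T(\mathbf I-\mathbf P)\mathbf A_{\mathcal U}$. Lemma 1, applied to arbitrary coefficient vectors, shows that $\mathbf H\succeq\gamma\mathbf I$. Thus $\mathbf H\mathbf x_{\mathcal U}$ is distributed as $\gamma\mathbf g+\mathbf h$, with $\mathbf g$ standard gaussian and $\mathbf h$ independent of $\mathbf g$.

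Put $t^2=(1-\tau)\Lambda$ and $q=\Pr(|g_1|>t)$. Shifting a centered interval cannot increase its gaussian measure. Conditioning on $\mathbf h$ therefore gives

$$\Pr(\|\mathbf H\mathbf x_{\mathcal U}\|_\infty\le\gamma t)\le e^{-q|\mathcal U|}.$$

The gaussian tail estimate gives $qS^{N-1}\ge S^{\tau/2}$ for large $S$. There are at most $(S+1)^{Np}$ blocks with $\max_n|\mathcal S_n\setminus\mathcal J_n|=p$, and each has $|\mathcal U|\ge pS^{N-1}$. The total failure probability is at most

$$\sum_{p\ge1}\exp\{-p(S^{\tau/2}-N\ln(S+1))\}\longrightarrow0.\qquad∎$$

To follow many iterations at once, we use the Rademacher–Menshov dyadic decomposition, as in the classical bound for triangular truncation (Kwapień & Pełczyński, 1970).

**Lemma 3** *(projections along a path). Let $j^0,\dots,j^{K-1}$ be admissible. Suppose the Gram matrix of the atoms in $\mathcal J^K$ is within $\eta\le1/2$ of $\mathbf I$ in spectral norm. Then the matrix $\mathbf E$ with columns $\mathbf P_k\mathbf d_{j^k}$, $0\le k<K$, satisfies $\|\mathbf E\|\le2\eta\lceil\log_2K\rceil$.*

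**Proof.** Consider dyadic intervals $[u,w)$ of length $2^\ell$, $1\le\ell\le\lceil\log_2K\rceil$, with midpoint $v$. By the binary expansion of $k$, the projector $\mathbf P_k$ is the sum of $\mathbf P_v-\mathbf P_u$ over the intervals with $k\in[v,w)$. Hence

$$\mathbf E\mathbf z=\sum_\ell\ \sum_{\substack{w-u=2^\ell\\ v<K}}(\mathbf P_v-\mathbf P_u)\mathbf h_{v,w},\qquad \mathbf h_{v,w}=\sum_{v\le k<\min(w,K)}z_k\mathbf d_{j^k}.$$

The atoms in $\mathbf h_{v,w}$ are distinct and lie in $\mathcal J^K\setminus\mathcal J^v$. Their cross Gram matrix with the atoms of $\mathcal J^v$ has norm at most $\eta$, so

$$\|\mathbf P_v\mathbf h_{v,w}\|\le\eta(1-\eta)^{-1/2}\|\mathbf z_{[v,w)}\|\le2\eta\|\mathbf z_{[v,w)}\|.$$

For fixed $\ell$, the projectors $\mathbf P_v-\mathbf P_u$ have mutually orthogonal ranges. Each level thus contributes a vector of norm at most $2\eta\|\mathbf z\|$. ∎

## 4 Performance Guarantees Based on Coherence

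**4.1 Arbitrary Cores.** The exact recovery condition of Tropp (2004) factorizes over the modes when the support is a block. Cartesian products of supports play a related role for continuous dictionaries in Elvira, Gribonval, Soussen, and Herzet (2021).

**Theorem 1** *(exact worst-case guarantee). Suppose the $\mathbf A_n$ have full column rank. N-BOMP is error-free for every core on $\mathcal S$ and every resolution of ties if and only if*

$$\theta_n:=\max_{l\notin\mathcal S_n}\|\mathbf A_n^\dagger\mathbf d_{n,l}\|_1<1\qquad(n=1,\dots,N),$$

*where an empty maximum is zero. Both this condition and the rank assumption hold on every block of size $S_1\times\cdots\times S_N$ if*

$$(2S_n-1)\mu_n<1\qquad(n=1,\dots,N). \tag{4.1}$$

**Proof.** Before any error, the residual lies in the range of $\mathbf A$. Therefore $\langle\mathbf d_j,\mathbf r\rangle=\langle\mathbf A^\dagger\mathbf d_j,\mathbf A^T\mathbf r\rangle$, and

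$$|\langle\mathbf d_j,\mathbf r\rangle|\le\|\mathbf A^T\mathbf r\|_\infty\prod_n\|\mathbf A_n^\dagger\mathbf d_{n,j_n}\|_1.$$

The $n$th factor equals one if $j_n\in\mathcal S_n$ and is at most $\theta_n$ otherwise. If all $\theta_n<1$, no index outside $\mathcal S$ can be a maximizer.

Conversely, suppose $\theta_1\ge1$ is attained at $l$. Take a sign vector $\boldsymbol\sigma$ with $\boldsymbol\sigma^T\mathbf A_1^\dagger\mathbf d_{1,l}=\theta_1$. Let the data be the outer product of $\mathbf A_1\mathbf G_1^{-1}\boldsymbol\sigma$ with atoms $\mathbf d_{n,i_n}$, where $i_n\in\mathcal S_n$ for $n\ge2$. All correlations in $\mathcal S$ have modulus at most one, while the correlation at $(l,i_2,\dots,i_N)$ is $\theta_1$. So an error is possible at the first iteration.

Finally, under condition 4.1, a Neumann series shows that $\mathbf G_n$ is invertible and that $\theta_n\le S_n\mu_n/(1-(S_n-1)\mu_n)<1$. ∎

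Condition 4.1 is optimal for any algorithm, as in the vector case (Cai, Wang, & Xu, 2010). The $2S_1$ vertices of a regular simplex have coherence $1/(2S_1-1)$ and sum to zero. Using them in mode 1 gives two different block-sparse cores with the same data.

Condition 1.1 implies condition 4.1. Indeed, by convexity of $t\mapsto t^N$, it forces the average of $S\mu$ and $1+(S-1)\mu$ to be less than one. For small $\mu$, it allows $S\mu$ up to about $0.366$ when $N=2$ and $0.256$ when $N=3$, whereas theorem 1 allows $1/2$ for all $N$.

Theorem 1 also closes a gap in the original argument. Equation 6.9 of Caiafa and Cichocki (2013) bounds all $N$ Gram factors by $\mu$, which is not justified when the competing multi-index has a coordinate in the support.

**4.2 Gaussian Cores.** For a typical core, the admissible sparsity doubles again.

**Theorem 2** *(coherence guarantee for gaussian cores). Fix $N\ge2$ and $\epsilon\in(0,1)$. For any dictionaries with $(S-1)\mu\le1-\epsilon$ and a gaussian core on any fixed block, N-BOMP is error-free w.h.p.*

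**Proof.** By Gershgorin's theorem, the eigenvalues of each $\mathbf G_n$ lie in $[\epsilon,2]$. Consider any selected block contained in $\mathcal S$ and any $j\notin\mathcal S$, say with $j_1\notin\mathcal S_1$. Then $\|\mathbf a_1\|\le\mu\sqrt S\le2/\sqrt S$, and inequality 3.4 gives $\|\mathbf b_1\|\le\sqrt{2/\epsilon}\,\|\mathbf a_1\|$. All other $\mathbf a_n$ and $\mathbf b_n$ have norm at most $\sqrt2$.

W.h.p. $\|\underline{\mathbf X}\|_\sigma\le(N+1)\sqrt S$ (section A.2). On this event, equation 3.2 gives

$$|\langle\mathbf d_j,\mathbf r\rangle|\le4(N+1)2^{N/2}\epsilon^{-1/2}$$

for all these blocks and all $j\notin\mathcal S$. By lemma 2, w.h.p. some correlation in $\mathcal S$ is at least $\epsilon^N\sqrt{\Lambda/2}$ as long as the block is incomplete. The latter bound tends to infinity. ∎

The constant one is optimal. At $(S-1)\mu=1$, the active atoms of one mode can form a regular simplex, and the data then fail to determine the core.

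## 5 A Performance Guarantee Based on Restricted Isometry

Let $\delta_K$ be the largest spectral distance from $\mathbf I$ of the Gram matrix of at most $K$ columns of any one $\mathbf D_n$. In this section the algorithm may make errors, which receive zero coefficients in the output.

**Theorem 3** *(recovery in linearly many iterations). For each $N\ge2$ there is $c>0$ with the following property. Suppose that*

$$\delta_{(N+2)S}\le\frac{c}{\ln S\,\sqrt{\ln M}}.$$

*Then w.h.p. a gaussian $S\times\cdots\times S$ core is returned by N-BOMP in fewer than $(N+1)S$ iterations, simultaneously for all blocks $\mathcal S$ on which it can be placed with its indices in increasing order.*

**Proof.** Put $K=(N+1)S$, $\delta=\delta_{(N+2)S}$, and $\eta=(1+\delta)^N-1$. For small $c$, we have $\eta\le2N\delta\le1/2$. Every block with sides at most $(N+2)S$ has a Gram matrix within $\eta$ of $\mathbf I$.

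For a support $\mathcal S$ and an admissible sequence of length $K$, let $\mathbf W$ have the rows

$$\mathbf d_{j^k}^T(\mathbf I-\mathbf P_k)\mathbf A,\qquad k<K,\quad j^k\notin\mathcal S.$$

The rows $\mathbf d_{j^k}^T\mathbf A$ form an off-diagonal submatrix of one such Gram matrix. Thus lemma 3 gives

$$\|\mathbf W\|\le\eta+\|\mathbf A\|\,\|\mathbf E\|\le4\eta\lceil\log_2K\rceil.$$

There are at most $M^{2NK}$ choices of support and sequence. By inequality A.1, w.h.p. all of them satisfy

$$\|\mathbf W\mathbf x\|^2\le C_N\,\delta^2S(\ln S)^2\ln M<\frac{S}{8N}, \tag{5.1}$$

where $C_N$ depends only on $N$ and $c$ is small enough. Also, w.h.p. every slice of the core, obtained by fixing one index, has squared norm at least $S^{N-1}/2$ (section A.2).

Suppose that on these events some run performs $K$ iterations. Fix $k<K$, and put $\mathcal U=\mathcal S\setminus\mathcal J^k$ and $p=\max_n|\mathcal S_n\setminus\mathcal J_n^k|$. Since $\mathbf r_k\ne\mathbf 0$, we have $p\ge1$. The set $\mathcal U$ contains $p$ disjoint slices and has at most $NpS^{N-1}$ elements. By lemma 1,

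$$\tfrac12\|\mathbf x_{\mathcal U}\|^2\le\|\mathbf r_k\|^2=\sum_{i\in\mathcal U}x_i\langle\mathbf d_i,\mathbf r_k\rangle\le\rho_k\sqrt{|\mathcal U|}\,\|\mathbf x_{\mathcal U}\|.$$

Hence $\rho_k^2\ge1/(8N)$.

Each selection in $\mathcal S$ adds a new index of some $\mathcal S_n$, so there are at most $NS$ such selections. At least $S$ selections are therefore errors. For the realized sequence this gives $\|\mathbf W\mathbf x\|^2\ge S/(8N)$, contradicting inequality 5.1.

The run thus stops at some $k<K$. The atoms in $\prod_n(\mathcal S_n\cup\mathcal J_n^k)$ are linearly independent, so the output is $\underline{\mathbf X}$. ∎

The hypothesis can be met with $I=S\,\mathrm{polylog}(M)$, for example by randomly subsampled Hadamard matrices (Rudelson & Vershynin, 2008).

For vectors, Zhang (2011) needs no randomness in the coefficients. That result does not extend to N-BOMP, as the following example shows.

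**Proposition 1** *(some cores need quadratically many iterations). Let $N\ge2$ and $0<\delta<1$, and let $S\ge8$ be a power of two. There are dictionaries with $M\le S^2$ and $\|\mathbf D_n^T\mathbf D_n-\mathbf I\|\le\delta$, and a core supported on an $S\times\cdots\times S$ block, for which N-BOMP takes at least $S\lfloor\delta^2S/16\rfloor$ iterations.*

**Proof.** Put $L=\lfloor\delta^2S/16\rfloor$, $\alpha=2/\sqrt S$, and $I=M=S+SL$. Denote the standard basis by $\mathbf e_i$ and $\mathbf f_{i,l}$, for $i\le S$ and $l\le L$. Let $\mathbf h_1,\dots,\mathbf h_S$ be the columns of a $\pm1$ Hadamard matrix in the span of the $\mathbf e_i$. The columns of $\mathbf D_1$ are the $\mathbf e_i$ and

$$\mathbf u_{i,l}=\alpha\mathbf h_i/\sqrt S+\sqrt{1-\alpha^2}\,\mathbf f_{i,l}.$$

Then $\|\mathbf D_1^T\mathbf D_1-\mathbf I\|\le\alpha\sqrt L+\alpha^2L\le\delta$. Take the other dictionaries to be identities. Let the data be $\sum_i\mathbf h_i\circ\mathbf e_i\circ\mathbf e_1\circ\cdots\circ\mathbf e_1$, and refer to the mode-2 index $i$ as a column.

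Suppose that every selection so far has paired some $\mathbf u_{i,l}$ with its own column $i$. The subspaces $\operatorname{span}\{\mathbf h_i,\mathbf f_{i,1},\dots,\mathbf f_{i,L}\}$ are mutually orthogonal. If $t$ atoms of group $i$ have been selected, the residual in column $i$ is therefore $\beta_t\mathbf h_i$ plus a combination of the corresponding $t$ vectors $\mathbf f_{i,l}$, where

$$\beta_t=\frac{1-\alpha^2}{1-\alpha^2+t\alpha^2}\in[2/3,1].$$

Its correlation with an unselected $\mathbf u_{i,l}$ is $2\beta_t\ge4/3$. Its correlations with all other atoms have modulus at most one. By induction, all $SL$ atoms $\mathbf u_{i,l}$ are selected, one per iteration, before the run can stop. ∎

## 6 The Measurement Threshold for Random Dictionaries

In this section, $I\ge S$ and $M\ge2S$. All atoms $\mathbf d_{n,l}$ are independent and uniform on the unit sphere of $\mathbb R^I$. The support is fixed, the core is independent of the dictionaries, and ties are resolved lexicographically. Normalized gaussian dictionaries with a gaussian core form the model of experiment 2 in Caiafa and Cichocki (2013).

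Following Tropp and Gilbert (2007), we compare the algorithm with its *restricted run*, in which the maximum $\rho_k$ is taken only over $\mathcal S$. The two runs agree until the first error. The restricted run depends only on the core and the $\mathbf A_n$, so it is independent of all inactive atoms.

**6.1 N-BOMP with a Gaussian Core.** The definition of $I^*$ can be written as $\Lambda I^*=2S\ln M$. It is the value of $I$ at which the largest squared wrong correlation, about $2S\ln M/I$, meets the level $\Lambda$ of lemma 2.

**Theorem 4** *(measurement threshold). Fix $N\ge2$ and $\epsilon\in(0,1)$. There is $C=C(N,\epsilon)$ such that the following hold for the random dictionaries above and a gaussian core.*

*(a) If $I\ge(1+\epsilon)I^*+CS$, then w.h.p. N-BOMP is error-free, and hence stops within $N(S-1)+1$ iterations.*

*(b) If $S\le I\le(1-\epsilon)I^*-CS$, then w.h.p. N-BOMP makes an error.*

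**Proof.** Let $\delta\in(0,1/2]$ be a small constant, to be chosen in terms of $N$ and $\epsilon$. Constants implicit in $O(\cdot)$ depend only on $N$. All residuals below belong to the restricted run.

*Part a.* Since $I\ge I^*$, we have $\ln M=o(I)$. For large $C$, section A.3 shows that w.h.p.

$$\|\mathbf G_n-\mathbf I\|\le\delta,\qquad\|\mathbf A_n^T\mathbf d_{n,l}\|\le\delta\quad\text{for all }n\text{ and }l\notin\mathcal S_n.$$

By section A.2, w.h.p. $\|\underline{\mathbf X}\|_\sigma\le(N+1)\sqrt S$ and every fiber of the core has norm at most $(1+\delta)\sqrt S$.

On these events, $\mathbf a_n$ is within $\delta$ of the coordinate vector $\mathbf e_{j_n}$ if $j_n\in\mathcal S_n$, and within $\delta$ of zero otherwise. If $j_n\in\mathcal J_n$, then $\mathbf b_n=\mathbf a_n$. If $j_n\notin\mathcal J_n$, inequality 3.4 gives $\|\mathbf b_n\|\le2\delta$.

Replace these vectors by their approximations in equation 3.3. By multilinearity, this changes $\mathbf s_{1,j}$ by $O(\delta)\|\underline{\mathbf X}\|_\sigma=O(\delta)\sqrt S$ in norm. The result is zero if $j_n\notin\mathcal S_n$ for some $n\ge2$. Otherwise it is $\mathbf A_1\mathbf z$ or $(\mathbf I-\mathbf Q_1)\mathbf A_1\mathbf z$ for a fiber $\mathbf z$ of the core. The same argument applies in every mode, so at every iteration

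$$\|\mathbf s_{n,j}\|^2\le\begin{cases}(1+O(\delta))S,&\text{if }j_m\in\mathcal S_m\text{ for all }m\ne n,\\ O(\delta^2)S,&\text{otherwise.}\end{cases} \tag{6.1}$$

If $j_n\notin\mathcal S_n$, the atom $\mathbf d_{n,j_n}$ is independent of $\mathbf s_{n,j}$. Equation 3.1 and inequality A.2 then give, without conditioning on the preceding events,

$$\Pr\{\langle\mathbf d_j,\mathbf r_k\rangle^2>2t\|\mathbf s_{n,j}\|^2/I\}\le2e^{-t}.$$

There are at most $N^2MS^N$ pairs $(k,j)$ in which $j$ has exactly one inactive coordinate. Taking $t=\ln M+(N+1)\ln S$ and $C\ge6$, we find that w.h.p. they all satisfy

$$\langle\mathbf d_j,\mathbf r_k\rangle^2\le(1+O(\delta))\,\Lambda\,\frac{I^*+3S}{I}\le\frac{1+O(\delta)}{1+\epsilon}\,\Lambda.$$

There are at most $NSM^N$ pairs with two or more inactive coordinates. Taking $t=(N+2)\ln M$ and using the second case of inequality 6.1, we find that w.h.p. their squared correlations are all $O(\delta^2)\Lambda$.

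On the other hand, lemma 2, applied conditionally on the $\mathbf A_n$ with $\tau=\delta$, gives $\rho_k^2\ge(1-\delta)^{2N+1}\Lambda$ at every iteration. For small $\delta$ this exceeds both upper bounds, and no error occurs.

*Part b.* Suppose that an iteration $k$ and a contraction $\mathbf s=\mathbf s_{1,j}$ with $j\in\mathcal S$ are chosen as functions of the core and the $\mathbf A_n$. Apply inequality A.3 to the inactive atoms of mode 1. Since $2\ln M=\Lambda I^*/S=o(I^*)$, w.h.p.

$$\max_{j'\notin\mathcal S}\langle\mathbf d_{j'},\mathbf r_k\rangle^2\ge(1-o(1))\,\frac{\|\mathbf s\|^2}{S}\,\frac{I^*}{I+o(I^*)}\,\Lambda. \tag{6.2}$$

If the right side exceeds $\rho_k^2$, the actual run makes an error at or before iteration $k$. Choose $C_1$ so that $I\ge C_1S$ implies $\|\mathbf G_n-\mathbf I\|\le\delta$ w.h.p.

*Case 1: $I\ge C_1S$.* Put $m=\lfloor S^{1-\delta}\rfloor$. Almost surely the restricted run lasts at least $S$ iterations, because every core entry is nonzero. We show that $\rho_k^2$ falls to about $\Lambda$ within the first $m$ of them.

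By section A.3, w.h.p. every set of at most $m$ columns of each $\mathbf A_n$ has a Gram matrix within $O(S^{-\delta/2}\sqrt{\ln S})$ of $\mathbf I$. Condition on matrices $\mathbf A_n$ with this property and with $\|\mathbf G_n-\mathbf I\|\le\delta$. Lemma 3 then gives $\|\mathbf E\|=o(1)$, uniformly over all admissible sequences of length $m$ in $\mathcal S$. For such a sequence,

$$\big(\langle\mathbf d_{j^k},\mathbf r_k\rangle\big)_{k<m}=\big((\mathbf G\mathbf x)_{j^k}\big)_{k<m}-\mathbf E^T\mathbf A\mathbf x. \tag{6.3}$$

The norm of the first term depends only on the unordered set of selections. The logarithm of the number of such sets is at most

$$m\ln(eS^N/m)=m\big((N-1+\delta)\ln S+O(1)\big).$$

Since $\|\mathbf G\|\le(1+\delta)^N$, inequality A.1 bounds the first term by $(1+O(\delta))\sqrt{m\Lambda}$, w.h.p. for all these sets.

The second term depends on the order of the selections, but its matrix has norm $o(1)$. Inequality A.1, applied to the at most $S^{Nm}$ ordered sequences, bounds it by $o(\sqrt{m\Lambda})$ w.h.p. Applying both bounds to the realized sequence, we obtain an iteration $k<m$ with

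$$\rho_k^2\le(1+O(\delta))\Lambda.$$

At this iteration, $\mathcal J^k$ has at most $m^N$ elements. W.h.p. $\|\mathbf x\|^2=(1+o(1))S^N$ and $\|\mathbf x\|_\infty^2=O(\ln S)$, so the unselected entries have squared norm $(1-o(1))S^N$. Lemma 1 supplies a contraction with $\|\mathbf s\|^2\ge(1-O(\delta))S$. The right side of inequality 6.2 is then at least $(1-O(\delta))\Lambda/(1-\epsilon)$, which exceeds $\rho_k^2$ for small $\delta$.

*Case 2: $S\le I<C_1S$.* Take $k=0$. W.h.p. $\|\mathbf G_n\|\le9$ for all $n$. A union bound over the gaussian entries of $\mathbf G\mathbf x$ then gives, w.h.p.,

$$\rho_0^2\le81^N\cdot2(N+1)\ln S\le3\cdot81^N\Lambda.$$

Fix $j\in\mathcal S$. Given the $\mathbf A_n$, the contraction $\mathbf s_{1,j}$ is distributed as $(\prod_{n\ge2}\|\mathbf a_n\|)\mathbf A_1\mathbf g$ with $\mathbf g$ standard gaussian, and each $\|\mathbf a_n\|\ge1$. The variable $\|\mathbf A_1\mathbf g\|^2$ has mean $S$ and variance $2\operatorname{tr}\mathbf G_1^2\le18S$. Thus $\|\mathbf s_{1,j}\|^2\ge S/2$ w.h.p.

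The hypothesis of part b gives $I^*\ge CS$, so $I/I^*\le C_1/C$. The right side of inequality 6.2 is at least $(1-o(1))C\Lambda/(2C_1)$. This exceeds $\rho_0^2$ if $C\ge7\cdot81^NC_1$. ∎

When $I<S$, the active atoms are dependent and no algorithm can recover a gaussian core. Theorem 4 therefore determines the order $S+I^*$ of the error-free threshold for all $M\ge2S$. If $\ln M/\ln S\to\infty$, it determines the threshold as $(1+o(1))I^*$.

**6.2 Arbitrary Cores and Kronecker-OMP.** The proof of theorem 1 applies equally to Kronecker-OMP, so the worst-case criterion does not distinguish the two algorithms. The random model does.

**Proposition 2** *(the logarithm for Kronecker-OMP). For each $N\ge2$ there are $c,C>0$ such that the following hold for the random dictionaries above.*

*(a) If $I\ge CS\ln M$, both algorithms are error-free w.h.p. for any core fixed in advance.*

*(b) If $2S\le I\le cS\ln M$ and the core is gaussian, Kronecker-OMP makes an error w.h.p.*

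**Proof.** In both cases $I\ge2S$, so w.h.p. the singular values of every $\mathbf A_n$ lie in $[1/5,2]$ (section A.3). A restricted run of either algorithm has at most $S^N$ iterations.

For part a, suppose the first error selects $j$ with $j_n\notin\mathcal S_n$. The contraction $\mathbf s=\mathbf s_{n,j}$ is nonzero and lies in the range of $\mathbf A_n$. Comparing $j$ with the multi-indices that differ from it only in mode $n$ gives

$$|\langle\mathbf d_{n,j_n},\mathbf s\rangle|\ge\|\mathbf A_n^T\mathbf s\|_\infty\ge\frac{\|\mathbf s\|}{5\sqrt S}.$$

By inequality A.2, the probability that some nonzero contraction of the restricted run has so large a correlation with an inactive atom is at most $2NS^NM^Ne^{-I/(50S)}$. This tends to zero for $C=50(2N+1)$.

For part b, the restricted run almost surely has exactly $S^N$ iterations. Iteration $k$ reduces the squared residual norm by at least $\rho_k^2$, and w.h.p. $\|\mathbf y\|^2\le2\cdot4^NS^N$. Hence some $k\le S^N/2$ has $\rho_k^2\le4^{N+1}$.

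W.h.p. at most a quarter of the core entries have modulus below $1/4$. The entries unselected at iteration $k$ therefore have squared norm at least $S^N/64$. Lemma 1 with $\gamma=25^{-N}$ and inequality A.3 now give, w.h.p., a squared correlation outside $\mathcal S$ of at least

$$(1-o(1))\,\frac{\gamma^2}{32\,(c+2/S)}.$$

For small $c$ this exceeds $4^{N+1}$. ∎

Thus, for a gaussian core and $M$ polynomial in $S$, there is a range from order $S$ to order $S\ln S$ measurements per mode in which w.h.p. N-BOMP is error-free and Kronecker-OMP is not.

## 7 Conclusion

The worst-case guarantee for N-BOMP is the vector guarantee applied separately in each mode, with no loss as the number of modes grows. For gaussian cores and large $S$, much more is true. Mode-wise restricted isometry gives recovery with nearly linearly many measurements per mode. For random dictionaries, the error-free threshold has order $S+S\ln M/\ln S$, with the leading constant determined when $M$ is superpolynomial in $S$.

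All results here assume noiseless data, and the probabilistic ones are asymptotic in $S$ with $N$ fixed. We have not determined the leading constant when $M$ is polynomial in $S$, or whether the logarithms in theorem 3 are necessary. The negative results of section 6 show that a wrong index is selected. They do not exclude recovery after additional iterations.

## Appendix: Standard Probabilistic Estimates

**A.1 Gaussian Vectors.** If $f$ is $L$-Lipschitz and $\mathbf g$ is standard gaussian, each tail of $f(\mathbf g)-\mathbb Ef(\mathbf g)$ beyond $Lt$ has probability at most $e^{-t^2/2}$ (see Davidson & Szarek, 2001). A matrix $\mathbf W$ with at most $m$ rows has $\mathbb E\|\mathbf W\mathbf g\|\le\sqrt m\,\|\mathbf W\|$. Consequently, for any fixed family of at most $e^h$ such matrices, with probability at least $1-e^{-m}$ all of them satisfy

$$\|\mathbf W\mathbf g\|\le\|\mathbf W\|\big(\sqrt m+\sqrt{2h+2m}\big). \tag{A.1}$$

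**A.2 Gaussian Cores.** For unit vectors $\mathbf u_n$ and $\mathbf v_n$,

$$\Big\|\bigotimes_n\mathbf u_n-\bigotimes_n\mathbf v_n\Big\|^2\le\sum_n\|\mathbf u_n-\mathbf v_n\|^2,$$

because $1-\prod t_n\le\sum(1-t_n)$ for $t_n\in[-1,1]$. The Sudakov–Fernique inequality (Vershynin, 2018, theorem 7.2.11) compares the core's multilinear form with $\sum_n\langle\mathbf g_n,\mathbf u_n\rangle$, for independent standard gaussian vectors $\mathbf g_n$, and gives $\mathbb E\|\underline{\mathbf X}\|_\sigma\le N\sqrt S$. Concentration then gives $\|\underline{\mathbf X}\|_\sigma\le(N+1)\sqrt S$ w.h.p.

By union bounds, w.h.p. $\|\mathbf x\|_\infty^2\le2(N+1)\ln S$ and all $NS^{N-1}$ fibers have squared norm $(1+o(1))S$. Summing over fibers gives the estimates for slices and for the whole core.

**A.3 Uniformly Random Atoms.** For a uniform unit vector $\mathbf d\in\mathbb R^I$ independent of $\mathbf s$, the spherical cap bound (Ball, 1997, lemma 2.2) gives

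$$\Pr\{\langle\mathbf d,\mathbf s\rangle^2>2t\|\mathbf s\|^2/I\}\le2e^{-t}. \tag{A.2}$$

For $M-S\ge M/2$ independent atoms, all independent of $\mathbf s$, w.h.p.

$$\max_l\langle\mathbf d_l,\mathbf s\rangle^2\ge(1-o(1))\,\|\mathbf s\|^2\,\frac{2\ln M}{I+2\ln M}. \tag{A.3}$$

To see this, write each atom as a normalized gaussian vector and choose the one whose gaussian component along $\mathbf s$ is largest in modulus. The square of this component is at least $(2-o(1))\ln M$ w.h.p. The orthogonal component is independent of the choice and has squared norm $(1+o(1))I$ w.h.p.

The singular values of an $I\times m$ standard gaussian matrix, $m\le I$, lie within $\sqrt m+t$ of $\sqrt I$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001, theorem II.13). Apply this to the matrix and to each of its columns. If $1+t<\sqrt I$, the singular values of the column-normalized matrix lie in

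$$\left[\frac{\sqrt I-\sqrt m-t}{\sqrt I+1+t},\ \frac{\sqrt I+\sqrt m+t}{\sqrt I-1-t}\right],$$

except with probability $2(m+1)e^{-t^2/2}$.

Taking $m=S$ and $t=S^{1/4}$ shows that w.h.p. the singular values of $\mathbf A_n$ are within $1.1\sqrt{S/I}$ of one. For $m=\lfloor S^{1-\delta}\rfloor$, take $t=2\sqrt{m\ln S}$ and a union bound over at most $S^m$ column sets. W.h.p. all their Gram matrices are within $O(\sqrt{m\ln S/I})$ of $\mathbf I$.

Finally, suppose $\ln M=o(I)$, and let $\mathbf g$ be the gaussian vector defining an inactive atom of mode $n$. Except with probability $O(M^{-2})$, its projection onto the range of $\mathbf A_n$ has norm at most $\sqrt S+2\sqrt{\ln M}$, and $\|\mathbf g\|\ge\sqrt I-1-2\sqrt{\ln M}$. Hence w.h.p. all inactive atoms satisfy

$$\|\mathbf A_n^T\mathbf d_{n,l}\|\le\|\mathbf A_n\|\big(\sqrt{S/I}+o(1)\big).$$
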